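\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amssymb,amsfonts,amsmath}

\newcommand{\ii}{{\rm i}}
\newcommand{\e}{{\rm e}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf A short proof of the long-time decay laws for mean correlation functions\\ in Gaussian random quantum systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
{\it Abstract:} Jain and Gaspard found that, when the Hamiltonian and the observable are independent Gaussian random matrices, the symmetry class and the temperature decide whether the mean correlation function has an algebraic tail. Their derivation is exact for two levels and approximate for many. We give an elementary proof for every fixed number $N\ge2$ of levels and every fixed temperature. It uses only the joint density of the levels, Cauchy's theorem, and integration by parts. At positive temperatures, the relaxation is at least exponentially fast for GUE and GSE, whereas the real and imaginary parts relax as $t^{-2}$ and $t^{-3}$ for GOE. At zero temperature, the imaginary part decays as $t^{-3}$ for GUE and as $t^{-5}$ for GSE. Its Gaussian decay for GOE is special to $N=2$ and is replaced by a $t^{-5}$ tail for all $N\ge3$.
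\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}

The linear response of a quantum system in equilibrium is the imaginary part of a two-time correlation function, up to a constant factor \cite{K57}. For a system with finitely many levels, this function oscillates forever. It does relax once it is averaged over many independent random copies of the system, and its late stages then reflect how rarely two levels come close to each other.

Jain and Gaspard \cite{JG24} studied this relaxation for the Gaussian orthogonal, unitary, and symplectic ensembles (GOE, GUE, GSE). Their main result is that algebraic tails occur for GOE at positive temperatures, but for GUE and GSE in the response at zero temperature. For a large number $N$ of levels at positive temperatures, they replace the partition function by its mean, insert the semicircle law and the universal two-level cluster function, and expand a Fourier integral formally. For $N=2$, they carry out a separate exact calculation in each ensemble, and their zero-temperature laws come from this case. At infinite temperature, the problem is that of the spectral form factor, which can be evaluated at finite $N$ with orthogonal or skew-orthogonal polynomials \cite{M04,BH97,OHNF26}. Thermal form factors have been computed with the partition function averaged separately \cite{dCMS17,RDKG26}, and the relation of form factors to late-time correlation functions is examined in Ref.~\cite{BPKPF25}.

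Our aim is to prove the decay laws without approximation and without calculating any level correlation function. The idea is that the oscillatory integral over the levels is exponentially small whenever one of the two levels in the phase can be pushed into the complex plane. At positive temperatures, nothing prevents this for GUE and GSE. For GOE, the obstacle is the sign of the Vandermonde product. This sign is a sum of $N$ terms, and all but one of them allow the level to move, either alone or together with a partner. The remaining term is a one-dimensional Fourier integral. At zero temperature, it is enough to count powers of the excitation energy.

The ingredients are classical. The decomposition of the sign is the row expansion of de Bruijn's Pfaffian \cite{dB55}, the contour shift is the usual Paley-Wiener argument, and the endpoint expansion of Fourier integrals is in Ref.~\cite{E56}. The density of levels seen from an extreme level, including its small-distance exponent, was studied by Perret and Schehr \cite{PS}, and the splitting of a form factor by neighbour order appears in Ref.~\cite{MSC23}. The contribution here is to combine these tools so that the random partition function stays inside the average.

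Section~\ref{sec:systems} defines the model and states the theorem. The proof is in Sec.~\ref{sec:proof}, except for the explicit two-level formulas, which are in Sec.~\ref{sec:two}. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:A}, which the proof does not use, evaluates the GOE amplitude and corrects one factor in the large-$N$ expression of Ref.~\cite{JG24}.
\\

{\it Notations.} We set $\hbar=1$, and $\beta$ is the inverse temperature. Brackets $\langle\cdot\rangle$ denote the ensemble average. A Schwartz function is a smooth function that decays, with all its derivatives, faster than any power. Empty products are equal to one. Outside the appendix, the constants in $O(\cdot)$ may depend on all the fixed parameters, including $N$ and $\beta$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Random quantum systems and their decay laws}
\label{sec:systems}

\subsection{Definition}

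Let $\hat H$ and $\hat V$ be independent self-adjoint $N\times N$ matrices with real (GOE, $\nu=1$), complex (GUE, $\nu=2$), or quaternion (GSE, $\nu=4$) entries. Their densities are proportional to $\exp(-\frac{\nu}{2}a\sum_{m,n}|H_{mn}|^2)$ and $\exp(-\frac{\nu}{2}a_V\sum_{m,n}|V_{mn}|^2)$, with $a,a_V>0$. For GSE they act on ${\mathbb C}^{2N}$, and each Kramers doublet is counted as one level. The only result that the proof takes from random-matrix theory is the joint density of the unordered levels $E=(E_1,\dots,E_N)$ of $\hat H$ (Ref.~\cite{M04}, Chap.~3),
\begin{equation}\label{jpdf}
{\cal P}(E)=c\,|\Delta(E)|^{\nu}\,\e^{-\nu a|E|^2/2}
\qquad\mbox{with}\qquad
\Delta(E)=\prod_{j<k}(E_k-E_j)\,,
\end{equation}
where $|E|^2=\sum_jE_j^2$ and $c>0$ is the normalisation constant.

\subsection{The mean two-time correlation function}

Diagonalising $\hat H$ by an orthogonal, unitary, or symplectic matrix does not change the distribution of $\hat V$. In this basis, the correlation function is
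\begin{equation}
C(t)\equiv\frac{{\rm tr}\big(\e^{-\beta\hat H}\,\hat V\,\e^{\ii\hat Ht}\,\hat V\,\e^{-\ii\hat Ht}\big)}{{\rm tr}\,\e^{-\beta\hat H}}
=\sum_{m,n}w_m\,|V_{mn}|^2\,\e^{\ii(E_n-E_m)t}
\qquad\mbox{with}\qquad
w_m=\frac{\e^{-\beta E_m}}{\sum_j\e^{-\beta E_j}}\,.
\end{equation}
For GSE, the Kramers multiplicity cancels between the two traces. At $\beta=\infty$, the weight $w_m$ is one for the lowest level and zero for the others. Since $\langle V_{mm}^2\rangle=1/(\nu a_V)$ and $\langle|V_{mn}|^2\rangle=1/(2a_V)$ for $m\ne n$, we have
\begin{equation}\label{F}
\langle C(t)\rangle=\frac{1}{\nu a_V}+\frac{F(t)}{2a_V}
\qquad\mbox{with}\qquad
F(t)\equiv\Big\langle\sum_{m\ne n}w_m\,\e^{\ii(E_n-E_m)t}\Big\rangle\,.
\end{equation}
The mean first-order response function is $-{\rm Im}\,F(t)/a_V$.

For GOE and GUE, Eq.~(\ref{F}) is Eq.~(49) of Ref.~\cite{JG24}. For GSE, that reference assigns the variance $1/(2a_V)$ to every off-diagonal element of the $2N\times2N$ matrix and obtains $3/(4a_V)+F(t)/a_V$ with the same function $F$. We state the results for $F$, so that they apply to both expressions.

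\subsection{Statement of the decay laws}

\noindent{\bf Theorem.} {\it Fix $N\ge2$, $a>0$, and $0\le\beta\le\infty$, and let $t\to+\infty$.
\begin{enumerate}
\item[(i)] For GUE and GSE with $\beta<\infty$, we have $F(t)=O(\e^{-\eta t})$ for every $\eta>0$ such that $\beta\eta<\pi$.
\item[(ii)] For GOE with $\beta<\infty$, there is a constant $A>0$ such that
\begin{equation}\label{thm-GOE}
{\rm Re}\,F(t)=-\frac{2A}{t^2}+O(t^{-4})\,,\qquad
{\rm Im}\,F(t)=-\frac{2\beta A}{t^3}+O(t^{-5})\,.
\end{equation}
\item[(iii)] For each of the three ensembles with $\beta=\infty$, there is a constant $B>0$ such that
\begin{equation}\label{thm-zero}
F(t)=\nu!\,B\,(\ii/t)^{\nu+1}+O(t^{-\nu-2})\,.
\end{equation}
In particular, ${\rm Im}\,F(t)\sim-2B\,t^{-3}$ for GUE and ${\rm Im}\,F(t)\sim24B\,t^{-5}$ for GSE.
\item[(iv)] For GOE with $\beta=\infty$, we have ${\rm Im}\,F(t)=\sqrt{\pi/a}\;t\,\e^{-t^2/a}$ if $N=2$. If $N\ge3$, there is a constant $D>0$ such that ${\rm Im}\,F(t)=D\,t^{-5}+O(t^{-7})$.
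\end{enumerate}}

The proof gives $A$, $B$, and $D$ as explicit integrals. Parts (i) and (ii) establish Eqs.~(56) and (57) of Ref.~\cite{JG24}, with $A$ as the exact value of the coefficient called $A_1$ there, and with an exponential bound in place of the power-law bounds for GUE and GSE. Parts (iii) and (iv) contain the zero-temperature laws derived there for $N=2$. The abstract and conclusion of Ref.~\cite{JG24} state the fast GOE decay at zero temperature without a restriction on $N$. Part (iv) shows that a decay faster than all powers occurs only for $N=2$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Long-time behaviour}
\label{sec:proof}

For a Schwartz function $g$ and any $K\ge1$, integrating by parts $K+1$ times gives
\begin{equation}\label{ibp}
\int_0^\infty g(s)\,\e^{\ii st}\,ds=\sum_{k=0}^{K-1}g^{(k)}(0)\left(\frac{\ii}{t}\right)^{k+1}+O(t^{-K-1})\,.
\end{equation}
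The integral over $(-\infty,0)$ has the opposite expansion. If $g$ is real, its odd Taylor coefficients contribute to the real part and its even ones to the imaginary part.

\subsection{Positive temperatures}

\subsubsection{Shifting the levels: GUE and GSE}

Let $\beta<\infty$ and fix $\eta>0$ with $\beta\eta<\pi$. For a bounded measurable function $\psi$, define
\begin{equation}
I[\psi]\equiv\int_{{\mathbb R}^N}\psi(E)\,\phi(E)\,\e^{\ii(E_2-E_1)t}\,dE
\qquad\mbox{with}\qquad
\phi\equiv N(N-1)\,c\,w_1\,\Delta^{\nu}\,\e^{-\frac{\nu a}{2}\sum_jE_j^2}\,.
\end{equation}
Since the density (\ref{jpdf}) is symmetric, $F=I[\epsilon^\nu]$, where $\epsilon\equiv\sgn\Delta$.
\\

\noindent{\bf Lemma.} {\it If $\psi$ is invariant under the common translations of a set of levels containing $E_1$ but not $E_2$, then $I[\psi]=O(\e^{-\eta t})$.}
\\

\noindent{\it Proof.} Let $v\in\{0,1\}^N$ be the indicator vector of this set, and let $0\le\eta'\le\eta$. At the point $E-\ii\eta'v$, each term of the partition function has the argument $0$ or $\beta\eta'$. Projecting on the bisector of these two directions, we get
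\begin{equation}
\Big|\sum_j\e^{-\beta(E_j-\ii\eta'v_j)}\Big|\ge\cos\frac{\beta\eta}{2}\,\sum_j\e^{-\beta E_j}\,.
\end{equation}
Hence $w_1$ has no pole at such points and $|w_1|\le1/\cos(\beta\eta/2)$. Thus $|\phi(E-\ii\eta'v)|$ is bounded, uniformly in $\eta'$, by a polynomial times a Gaussian in $E$. On each line parallel to $v$, the function $\psi$ is constant, so Cauchy's theorem allows us to shift the line by $-\ii\eta v$. As $v_1=1$ and $v_2=0$, the phase factor is multiplied by $\e^{-\eta t}$, and
\begin{equation}
\big|I[\psi]\big|\le\e^{-\eta t}\,\sup|\psi|\int_{{\mathbb R}^N}|\phi(E-\ii\eta v)|\,dE\,.\qquad\square
\end{equation}

For even $\nu$ we have $\epsilon^\nu=1$ almost everywhere, and the lemma proves (i).

\subsubsection{Splitting the sign: GOE}

Let $\nu=1$. For $j\ge2$, let $\epsilon_j$ be the sign of the Vandermonde product of the levels other than $E_1$ and $E_j$, and set
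\begin{equation}
\psi_j\equiv(-1)^j\,\sgn(E_j-E_1)\,\epsilon_j\,.
\end{equation}
If no level lies between $E_1$ and $E_j$, then $\epsilon=\psi_j$. Indeed, moving $E_j$ to the second place in $\Delta$ produces the sign $(-1)^j$, and $(E_k-E_1)(E_k-E_j)>0$ for every other level $E_k$. Therefore $\epsilon$ and $\sum_{j\ge2}\psi_j$ have the same jumps as step functions of $E_1$. It follows that, almost everywhere,
\begin{equation}\label{sign}
\epsilon=\psi_1+\psi_2+\cdots+\psi_N\,,
\end{equation}
where $\psi_1$ is a bounded function that does not depend on $E_1$. The lemma applies to $\psi_1$ with the set $\{E_1\}$, and to $\psi_j$ for $j\ge3$ with the set $\{E_1,E_j\}$. Only $I[\psi_2]$ remains. Writing $E_1=x-s/2$, $E_2=x+s/2$, and $E'=(E_3,\dots,E_N)$, we obtain
\begin{equation}\label{reduction}
F(t)=\int_{-\infty}^{+\infty}|s|\,\e^{\beta s/2}\,h(s)\,\e^{\ii st}\,ds+O(\e^{-\eta t})
\end{equation}
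with
\begin{equation}\label{h}
h(s)=N(N-1)\,c\,\e^{-as^2/4}\int\frac{\prod_{j\ge3}\left[(E_j-x)^2-s^2/4\right]}{2\cosh(\beta s/2)+\sum_{j\ge3}\e^{\beta(x-E_j)}}\;|\Delta(E')|\,\e^{-ax^2-a|E'|^2/2}\,dx\,dE'\,.
\end{equation}
By inspection, $h$ is even and $A\equiv h(0)>0$. All the derivatives of $w_1$ are bounded on ${\mathbb R}^N$, because $\partial w_m/\partial E_n=\beta w_m(w_n-\delta_{mn})$. Differentiation under the integral sign thus shows that
\begin{equation}
g(s)\equiv s\,\e^{\beta s/2}\,h(s)=A\,s+\tfrac12\,\beta A\,s^2+O(s^3)
\end{equation}
is a real Schwartz function. The integrand in Eq.~(\ref{reduction}) is $\sgn(s)\,g(s)\,\e^{\ii st}$, so each half-line contributes the expansion (\ref{ibp}). This proves (ii).

\subsection{Zero temperature}

\subsubsection{Counting powers: the leading tail}

Let $\beta=\infty$. We now order the levels, so that their density is $N!\,c\,\Delta^\nu\e^{-\nu a|E|^2/2}$ on $E_1<\cdots<E_N$. If $p_n$ denotes the probability density of $E_n-E_1$, then
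\begin{equation}\label{F-zero}
F(t)=\sum_{n=2}^N\int_0^\infty p_n(s)\,\e^{\ii st}\,ds\,.
\end{equation}
To find $p_n$, we use the coordinates
\begin{equation}\label{coord}
\begin{array}{lll}
E_j=x+s\,u_j&\quad\mbox{for}\ j\le n\,,&\quad\mbox{with}\quad 0=u_1<u_2<\cdots<u_n=1\,,\\[1mm]
E_j=x+s+y_j&\quad\mbox{for}\ j>n\,,&\quad\mbox{with}\quad 0<y_{n+1}<\cdots<y_N\,.
\end{array}
\end{equation}
The Jacobian is $s^{n-2}$, and each pair among the first $n$ levels contributes a factor $s^\nu$. Hence
\begin{equation}\label{pn}
p_n(s)=s^{d_n}\,r_n(s)\qquad\mbox{with}\qquad d_n=n-2+\nu\,\frac{n(n-1)}{2}\,,
\end{equation}
where $r_n(s)$ is the integral of a polynomial times $\e^{-\nu a|E|^2/2}$ over a domain of $(x,u,y)$ that does not depend on $s$. The $u_j$ are bounded, and $|E|^2$ is at least a positive constant times $x^2+s^2+|y|^2$. So this integral defines a Schwartz function $r_n$ on the whole real line. At $s=0$ the polynomial equals $N!\,c\,\Delta(u)^\nu\Delta(y)^\nu\prod_{j>n}y_j^{n\nu}$, whence $r_n(0)>0$.

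Since $d_2=\nu$ and $d_n>\nu$ for $n\ge3$, Eq.~(\ref{ibp}) proves (iii) with $B=r_2(0)$.

\subsubsection{Reflecting the gap: the imaginary part for GOE}

Let $\nu=1$ and $N\ge3$. We need the even Taylor coefficients of $\sum_np_n$. For this purpose, extend $p_2$ to negative arguments by Eq.~(\ref{pn}). For $s>0$, the value $p_2(-s)$ is then the integral of the signed function $N!\,c\,\Delta\,\e^{-a|E|^2/2}$ over the configurations with $E_2<E_3<\cdots<E_N$ and $E_1=E_2+s$. Here $E_2$ is the lowest level, and $E_1$ may have any rank $n\ge2$. Sorting the levels multiplies $\Delta$ by $(-1)^{n-1}$, so that
\begin{equation}
p_2(-s)=-p_2(s)+p_3(s)-p_4(s)+\cdots+(-1)^{N-1}p_N(s)\,.
\end{equation}
As $d_3=4$ and $d_n\ge8$ for $n\ge4$, it follows that $p_2(s)+p_2(-s)=r_3(0)\,s^4+O(s^5)$. The first even term in the Taylor series of $p_2$ is thus $\frac12r_3(0)\,s^4$, and that of $\sum_np_n$ is $\frac32r_3(0)\,s^4$. Equation~(\ref{ibp}) now proves (iv) for $N\ge3$, with $D=36\,r_3(0)$. The case $N=2$ is the Gaussian integral (\ref{chi-exact}) below.

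%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Two-level systems}
\label{sec:two}

\subsection{Explicit expressions}

For $N=2$, Eq.~(\ref{jpdf}) gives $p_2(s)=B\,s^\nu\e^{-\kappa s^2}$, with $\kappa=\nu a/4$ and $B=2\kappa^{(\nu+1)/2}/\Gamma(\frac{\nu+1}{2})$. At any temperature,
\begin{equation}\label{F-two}
F(t)=\int_0^\infty p_2(s)\Big(\cos st+\ii\tanh\frac{\beta s}{2}\,\sin st\Big)ds\,.
\end{equation}
Let $\chi(t)\equiv\int_0^\infty p_2(s)\,\e^{\ii st}ds$. Then ${\rm Re}\,F={\rm Re}\,\chi$ for all $\beta$, and $F=\chi$ for $\beta=\infty$. One component of $\chi$ is a Gaussian integral over the whole line, and the asymptotic series of the other is read off from Eq.~(\ref{ibp}):
\begin{align}
\chi(t)+(-1)^\nu\chi(t)^*&=B\int_{-\infty}^{+\infty}s^\nu\,\e^{-\kappa s^2+\ii st}\,ds=B\sqrt{\frac{\pi}{\kappa}}\,(-\ii\partial_t)^\nu\,\e^{-t^2/(4\kappa)}\,,\label{chi-exact}\\
\chi(t)&\sim B\left(\frac{\ii}{t}\right)^{\nu+1}\sum_{k\ge0}\frac{(\nu+2k)!}{k!}\left(\frac{\kappa}{t^2}\right)^k.\label{chi-series}
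\end{align}
For $\nu=1,2,4$, these formulas read
\begin{align}
&\mbox{GOE:}&{\rm Re}\,\chi&\sim-\frac{a}{2t^2}\Big(1+\frac{3a}{2t^2}+\cdots\Big),&{\rm Im}\,\chi&=\sqrt{\frac{\pi}{a}}\;t\,\e^{-t^2/a}\,,\\
&\mbox{GUE:}&{\rm Re}\,\chi&=\Big(1-\frac{t^2}{a}\Big)\e^{-t^2/(2a)},&{\rm Im}\,\chi&\sim-\sqrt{\frac{8}{\pi}}\,\frac{a^{3/2}}{t^3}\Big(1+\frac{6a}{t^2}+\frac{45a^2}{t^4}+\cdots\Big),\\
&\mbox{GSE:}&{\rm Re}\,\chi&=\Big(1-\frac{t^2}{a}+\frac{t^4}{12a^2}\Big)\e^{-t^2/(4a)},&{\rm Im}\,\chi&\sim\frac{64}{\sqrt{\pi}}\,\frac{a^{5/2}}{t^5}\Big(1+\frac{30a}{t^2}+\frac{840a^2}{t^4}+\cdots\Big).
\end{align}
The first line completes the proof of the theorem, and it shows that $A=a/4$ for $N=2$ at every positive temperature. Moreover, the inequality $|\tanh x-x|\le|x|^3/3$ in Eq.~(\ref{F-two}) gives
\begin{equation}\label{small-beta}
{\rm Im}\,F(t)=-\frac{\beta}{2}\,\partial_t\,{\rm Re}\,\chi(t)+O(\beta^3)\qquad\mbox{as}\quad\beta\to0\,.
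\end{equation}
The two-level formulas (60)--(65) of Ref.~\cite{JG24} are thereby recovered with their coefficients.

\subsection{The exponential rate}

For GUE and GSE with $N=2$ and $0<\beta<\infty$, the function $F$ is the Fourier transform of $B\,s^\nu\e^{-\kappa s^2}/(1+\e^{-\beta s})$, which has poles at $s=\pm\ii\pi/\beta$. Since $F(-t)=F(t)^*$, a bound $F(t)=O(\e^{-\eta t})$ makes the inverse transform analytic for $|{\rm Im}\,s|<\eta$. Such a bound is therefore false for $\eta>\pi/\beta$, and the constant $\pi$ in (i) cannot be increased for two levels. In particular, the Gaussian expressions given by Eq.~(\ref{small-beta}) describe small $\beta$ at fixed $t$, and not large $t$ at fixed $\beta$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and perspectives}
\label{sec:conclusion}

We have derived the decay laws of the mean two-time correlation function from the joint density of the levels alone, for every fixed $N\ge2$. An algebraic tail appears when the integrand fails to be analytic where the two levels in the phase cross. This is caused by the factor $|E_2-E_1|$ for GOE, and by the selection of the lowest level at zero temperature. At positive temperatures, Eq.~(\ref{sign}) shows that the crossings with the other levels add only exponentially small terms.

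The Gaussian form of the distribution of $\hat H$ plays no special role in Sec.~\ref{sec:proof}. The same steps apply to the weight $\exp[-\sum_j\Phi(E_j)]$, where $\Phi$ is a nonconstant real polynomial of even degree with positive leading coefficient. Indeed, this weight is symmetric, positive, and entire, and it has Gaussian bounds in horizontal strips, as do its derivatives. The theorem thus holds for these ensembles as well, apart from the two-level formula in (iv).

Our error bounds are not uniform in $N$ or $\beta$. It would be interesting to make them uniform, in order to describe the onset of the tails in large systems and the crossover to zero temperature at times of order $\beta$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

\section{The amplitude of the GOE tail}
\label{app:A}

Here we evaluate $A=h(0)$ in order to compare it with the large-$N$ coefficient of Ref.~\cite{JG24}.

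\subsection{An exact identity}

Let $q=c\,\e^{-a|E|^2/2}$ and $\partial_m=\partial/\partial E_m$. As a function of $E_1$, the sign $\epsilon$ jumps by $2\sgn(\partial_1\Delta)$ at each of the other $N-1$ levels. Integrating by parts in $E_1$ and using the symmetry between these levels, we get
\begin{equation}
-N\int\epsilon\;\partial_1\big(w_1\,q\,\partial_1\Delta\big)\,dE=2N(N-1)\int\big(w_1\,q\,|\partial_1\Delta|\big)_{E_1=E_2}\,dE_2\cdots dE_N=2A\,,
\end{equation}
where the last equality is Eq.~(\ref{h}) at $s=0$. For a given spectrum, set $w(x)=\e^{-\beta x}/\sum_j\e^{-\beta E_j}$ and $U(x)=[ax+\beta-\beta w(x)]\,w(x)$. The left-hand side is then the average of $\sum_m[U(E_m)\,\partial_m\Delta-w(E_m)\,\partial_m^2\Delta]/\Delta$. Now
\begin{equation}
\frac{\partial_m\Delta}{\Delta}=\sum_{n\ne m}\frac{1}{E_m-E_n}
\qquad\mbox{and}\qquad
\frac{\partial_m^2\Delta}{\Delta}=\sum_{\substack{l<n\\ l,n\ne m}}\frac{2}{(E_m-E_l)(E_m-E_n)}\,.
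\end{equation}
Denoting divided differences by square brackets, we therefore have
\begin{equation}\label{A-exact}
A=\Big\langle\frac12\sum_{m<n}U[E_m,E_n]-\sum_{l<m<n}w[E_l,E_m,E_n]\Big\rangle\,.
\end{equation}
At $\beta=0$, we have $w=1/N$ and $U(x)=ax/N$, so that
\begin{equation}\label{A-0}
\beta=0:\qquad A=\frac{(N-1)\,a}{4}\,.
\end{equation}
This special value is equivalent to Theorem~1.6 of Ref.~\cite{BKL18} and to the case $k=1$ of Lemma~1 in Ref.~\cite{FTW19}, which are proved there with Hermite polynomials.

\subsection{The limit of many levels}

Let $E_{\rm b}=\sqrt{2N/a}$ and $\xi_m=E_m/E_{\rm b}$, and let $N\to\infty$ with $b=\beta E_{\rm b}$ fixed. We use two standard facts. First, the empirical distribution of the $\xi_m$ converges weakly in probability to $d\mu=\frac{2}{\pi}\sqrt{1-\xi^2}\,d\xi$ on $[-1,1]$ \cite{AGZ10}. Second, $M=\max_m|\xi_m|$ satisfies ${\rm Prob}(M\ge1+r)\le2\,\e^{-Nr^2}$ for $r>0$ \cite{DS01}.

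By the mean value theorem for divided differences, the random variable in Eq.~(\ref{A-exact}), divided by $Na$, is bounded by $(1+M)\,\e^{4bM}$ times a constant depending only on $b$. It is thus uniformly integrable, and its limit in probability can be taken inside the average. The part $\beta(1-w)w$ of $U$ contributes $O(1/N)$. With $f(\xi)=\e^{-b\xi}$, the remaining terms give
\begin{equation}
\lim_{N\to\infty}\frac{A}{Na}=\frac{1}{\int f\,d\mu}\left\{\frac14\int(\xi f)[\xi_1,\xi_2]\,d\mu^{\otimes2}-\frac1{12}\int f[\xi_1,\xi_2,\xi_3]\,d\mu^{\otimes3}\right\}.
\end{equation}
Cauchy's formula for divided differences turns the expression in braces into
\begin{equation}
\oint\frac{dz}{2\pi\ii}\,f(z)\left[\frac{z\,G(z)^2}{4}-\frac{G(z)^3}{12}\right]
\qquad\mbox{with}\qquad
G(z)=\int\frac{d\mu(\xi)}{z-\xi}=2\big(z-\sqrt{z^2-1}\big)\,,
\end{equation}
the contour encircling $[-1,1]$. The factor in brackets equals $\frac23(z^2-1)^{3/2}$ plus a polynomial. Collapsing the contour onto the cut yields $\frac13\int f(\xi)\,(1-\xi^2)\,d\mu$. In terms of the semicircular density of states $\sigma(E)=\frac{a}{\pi}\sqrt{E_{\rm b}^2-E^2}$, this means that
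\begin{equation}\label{A-large}
A\sim\frac{\pi^2}{6}\;\frac{\int_{-E_{\rm b}}^{E_{\rm b}}\e^{-\beta E}\,\sigma(E)^3\,dE}{\int_{-E_{\rm b}}^{E_{\rm b}}\e^{-\beta E}\,\sigma(E)\,dE}
\qquad\mbox{as}\quad N\to\infty\quad\mbox{at fixed}\ \beta E_{\rm b}\,.
\end{equation}
The constant $\pi^2/6$, which Ref.~\cite{JG24} takes from the GOE cluster function, here comes out of the calculation.

Equation~(B7) of Ref.~\cite{JG24} has $\sigma^2\,|\sigma+E\sigma'|$ in place of $\sigma^3$, because the spectrum is unfolded there with $E\,\sigma(E)$ rather than with the integral of $\sigma$. At $\beta=0$ that expression equals $2Na/(3\pi)$, which disagrees at leading order with the exact value (\ref{A-0}). The factor $|\sigma+E\sigma'|$ should therefore be replaced by $\sigma$. This changes the amplitude, but not the exponents, the signs, or the ratio of the two tails in Eq.~(\ref{thm-GOE}).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
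\end{document}
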